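# Lyapunov Exponents and the Accuracy of Local Linear Prediction on Vector-Quantized Chaotic Attractors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A chaotic time series can be predicted by quantizing its $D$-dimensional delay vectors and attaching an affine output map to each cell. The error is usually taken to be quadratic in the cell radius. We replace the exponent 2 by a number $\alpha$ computed from $D$ and the Lyapunov spectrum. The results concern noise-free one-step prediction for smooth finite-dimensional systems, hold for almost every observable, and describe the error in probability. 1) For an SRB measure satisfying a nonflatness condition, no output weights on round cells achieve an order above $\alpha$. 2) If the attractor also lies in a $C^1$ inertial manifold of matching dimension $n<D$, least squares on an evenly spaced codebook attains this order. For each $D\ge4$, every $\alpha\in(1,2)$ occurs on a uniformly hyperbolic attractor. 3) Under the conditions of 1), a global minimizer of the neural-gas cost with $N$ units leaves an error of at least $N^{-\alpha/d-o(1)}$ on data of dimension $d$. 4) On a class of attractors with $\alpha<2$, another placement of the reference vectors predicts better by a power of $N$.**

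## I. Introduction

Many predictors for nonlinear time series first divide the input space into cells and then fit a simple model on each cell. In the network of Martinetz, Berkovich, and Schulten [1], the input $v\in\mathbb R^D$ consists of $D$ past values of the series. Reference vectors $w_1,\dots,w_N$ define Voronoi cells, and the prediction is $\ell_{i(v)}(v)$, where $w_{i(v)}$ is the reference vector nearest to $v$ and each $\ell_i$ is affine. Up to normalization, the reference vectors are trained on the "neural-gas" cost

$$E_{ng}(w,\lambda)=\int\sum_{j=0}^{N-1}h_\lambda(j)\,d_j(v)^2\,dP(v),\qquad h_\lambda(j)=e^{-j/\lambda}.\tag{1}$$

Here $P$ is the data distribution and $d_0(v)\le d_1(v)\le\cdots$ are the ordered distances from $v$ to the reference vectors. The limiting case $\lambda=0$ is the $K$-means distortion.

Two questions arise from [1]. The first, studied there numerically, is how the prediction error depends on $N$. The second is whether the smallest cells give the best predictions, which is the premise of the design.

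The customary answer to the first question goes back to Farmer and Sidorowich [2] and Casdagli [3]. By Taylor's formula, a cell of radius $r$ should leave an error of order $r^2$, which is $N^{-2/d}$ on an attractor of dimension $d$. This argument treats the data as if they filled an open set on which the output is smooth.

Rigorous work has mainly addressed when delay vectors determine the state or its future [4]–[6], and how a given one-step error grows under iteration [7]. Two known effects cast doubt on the exponent 2. Sauer, Tempkin, and Yorke [8] observed that a linear fit in redundant delay coordinates picks up nonlinear terms. In the other direction, filtered or synchronized variables depend on a chaotic drive with limited smoothness, governed by ratios of Lyapunov exponents [9], [10]. We know of no earlier formula for the order that results.

In this paper we prove such a formula, under conditions stated in Section II, and use it to answer the second question in the negative. The geometric picture is the one behind the Kaplan–Yorke dimension [11], [12]: a small piece of the attractor is a thin box whose sides are different powers of $r$. The $D+1$ coefficients of an affine map can cancel the $D+1$ largest monomials on this box, and the next monomial is the error. The main work is to show that no further cancellation is possible.

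## II. The Order of a Local Linear Network

### A. The Data

Let $f$ be a $C^\infty$ diffeomorphism of an $m$-dimensional manifold $M$ embedded in a Euclidean space. Let $\mu$ be a nonatomic ergodic invariant probability measure with compact support $X$. Only a neighborhood of $X$ matters, so $f$ may also be an embedding of $M$ into itself. We write $x_s=f^sx$. The Lyapunov exponents are $\chi_1\ge\dots\ge\chi_m$, with $\chi_1>0$, and $k$ of them are nonnegative.

An observable $\varphi$ defines the delay map and the prediction error

$$\Phi(x)=(\varphi(x),\varphi(x_{-1}),\dots,\varphi(x_{-D+1})),\qquad e(x)=\varphi(x_1)-\ell_{i(\Phi x)}(\Phi x).\tag{2}$$

The state $x$ has law $\mu$, so $P=\Phi_*\mu$. We say that $P$ has dimension $d$ if $\log P(B(v,r))/\log r\to d>0$ as $r\to0$, for almost every $v$.

"Almost every observable" means $\varphi=\varphi_0+p$, where $\varphi_0$ is any fixed smooth function and $p$ is Lebesgue-almost any polynomial of degree at most $2D(D+2)$ in the ambient coordinates. A statement holds *with high probability* (w.h.p.) if its probability tends to one in the limit considered.

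### B. The Exponent

Fix an index $n$ such that $\chi_n<0$ and either $n=m$ or $\chi_{n+1}<\chi_n$. Put

$$\theta_j=\max\{1,\chi_j/\chi_n\},\qquad j=1,\dots,m.\tag{3}$$

List the numbers $a_1\theta_1+\dots+a_m\theta_m$, for nonnegative integers $a_j$, in increasing order and with multiplicity:

$$0=\alpha_0\le\alpha_1\le\alpha_2\le\cdots,\qquad\text{and set}\qquad \alpha=\alpha_{D+1}.\tag{4}$$

For example, $n=3$, $D=4$, and $m\ge5$ give $\alpha=\min\{2,\chi_5/\chi_3\}$. In the Kaplan–Yorke picture, $n$ is the least integer not below $d$.

### C. The Conditions

Let $-\kappa_1>\dots>-\kappa_q=\chi_n$ be the distinct negative exponents down to $\chi_n$, and write $\kappa=\kappa_q$. For $1\le g\le q$, let $W^g(y)$ be the strong stable manifold belonging to the exponents $\le-\kappa_g$. We use two published facts.

First, there is a measurable partition $\xi^g$ whose atom at almost every $y$ is a bounded neighborhood of $y$ in $W^g(y)$, and $f^s\xi^g$ increases to the partition into points [12]. We denote its conditional measures by $\mu_y^g$.

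Second, there is a measurable family of smooth charts $H_y:W^g(y)\to T_yW^g$ with $H_y(y)=0$ and $DH_y(y)=\mathrm{Id}$, whose local norms grow subexponentially along orbits. The maps $H_{y_s}\circ f^s\circ H_y^{-1}$ and $H_{y'}\circ H_y^{-1}$, for $y'\in W^g(y)$, are polynomials of degree at most $|\chi_m|/\kappa_g$ [13, Theorem 2.5].

Each theorem uses some of the following conditions.

**(A) SRB property.** There is a measurable partition $\xi^0$ whose atoms lie in compact $C^1$ discs of dimension $k$, tangent almost everywhere to the sum $E^+$ of the Oseledets spaces with nonnegative exponents. The conditional measures are absolutely continuous on these discs, and $\operatorname{dist}(y_{-s},y'_{-s})\le C(y)\operatorname{dist}(y,y')$ for $y'\in\xi^0(y)$ and $s\ge0$.

**(B) Nonflatness.** For $1\le g\le q$ and almost every $y$, there is no nonzero polynomial $p$ with $p\circ H_y=0$ almost everywhere for $\mu_y^g$.

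**(C) Inertial manifold.** The set $X$ lies in an $n$-dimensional $C^1$ submanifold $S$. At almost every point, the tangent space of $S$ is the sum of the Oseledets spaces with exponents $\ge\chi_n$.

Condition (A) holds for hyperbolic Sinai–Ruelle–Bowen (SRB) measures of diffeomorphisms and of flows. Condition (B) holds, for instance, if the measures $\mu_y^g$ give no mass to smooth hypersurfaces of the leaves.

### D. The Results

The theorems hold for almost every observable and every $\eta>0$. The exceptional observables do not depend on the networks.

We call the cells of a sequence of networks *round at scale $r\to0$* if the number of cells meeting $B(\Phi x,r)$ is bounded in probability.

*Theorem 1:* Assume (A) and (B). If the cells are round at scale $r$, then for every choice of output maps

$$|e|\ge r^{\alpha+\eta}\quad\text{w.h.p.}$$

*Theorem 2:* Assume (C) and $D>n$. If $d_0(\Phi x)\le r$ w.h.p., with $r\to0$, then some output maps give

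$$|e|\le r^{\alpha-\eta}\quad\text{w.h.p.}$$

If $d_0\le r$ on all of $\Phi(X)$, the maps that minimize the mean squared error on each cell do so.

Suppose that the reference vectors cover the data with radius $r$ and are at least a fixed multiple of $r$ apart. Every cell meeting $B(\Phi x,r)$ then has its reference vector within $3r$ of $\Phi x$, so the cells are round. Under (A)–(C) with $D>n$, least squares therefore gives $|e|=r^{\alpha+o(1)}$ in probability.

*Theorem 3:* Assume (A) and (B), and let $P$ have dimension $d$. Fix $\lambda\ge0$, and for each $N$ let $w$ be a global minimizer of (1). Then for every choice of output maps

$$|e|\ge N^{-\alpha/d-\eta}\quad\text{w.h.p.}$$

If also (C) holds, $D>n$, and $\Phi(X)$ has upper box dimension $d$, then some output maps give $|e|\le N^{-\alpha/d+\eta}$ w.h.p.

*Theorem 4:* Assume (A), (C), $D>n$, $\chi_{k+1}=\chi_n$, and $\alpha<2$, and let $P$ have dimension $d$. Then there are Voronoi networks with at most $N$ units for which

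$$|e|\le N^{-\beta+\eta}\quad\text{w.h.p.},\qquad \beta=\frac{2}{d+(2-\alpha)(d-k)}.\tag{5}$$

We have $\beta>\alpha/d$ exactly when $\alpha(d-k)<d$, and in particular when $d\le2k$. If (B) holds too, every minimizer of (1) is then worse than these networks by a power of $N$.

## III. The Order on a Model Problem

Conditions (A)–(C) hold with $n=m=2$ for every ergodic SRB measure of a surface diffeomorphism with $\chi_1>0>\chi_2$. Indeed, the entropy is positive, so the one-dimensional stable conditional measures have no atoms, and we may take $S=M$. In this case $\alpha$ is an integer.

To obtain fractional orders, we let a solenoid drive linear filters, in the spirit of [9]. Choose $0<a\le1/10$ and $1<\theta_4<\dots<\theta_m$. For $u\in\mathbb R/\mathbb Z$ and $z=(z_2,\dots,z_m)$ with $|(z_2,z_3)|<2$, let

$$f(u,z)=(3u,\ a^{\Theta}z+b(u)),\tag{6}$$

where

$$\Theta=\operatorname{diag}(1,1,\theta_4,\dots,\theta_m),\qquad b(u)=(\cos2\pi u,\ \sin2\pi u,\ \cos2\pi u,\dots,\cos2\pi u).$$

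Points of the hyperbolic attractor correspond to backward orbits of $u$, through $z=\sum_{s\ge1}a^{(s-1)\Theta}b(u_{-s})$. Let $\mu$ make $u$ and all inverse branches independent and uniform. The exponents are $\log3$, $\log a$ (twice), and $\theta_j\log a$. We take $n=3$, so that (3) returns the chosen $\theta_j$. Condition (A) is immediate.

We next check (C). Two points over the same $u$ that share exactly $s$ initial branches differ by an amount comparable to $a^s$ in $(z_2,z_3)$, and by $O(a^{\theta_4s})$ in the other coordinates. Hence $\mu(B(x,r))$ is comparable to $r^d$ on $X$, with

$$d=1+\frac{\log3}{\log(1/a)}.$$

Moreover, for $j\ge4$, differences between nearby points of $X$ satisfy

$$\Delta z_j=z_j'\,\Delta u+o(|\Delta(u,z_2,z_3)|)$$

uniformly, where $z_j'$ is the continuous slope along unstable curves. Whitney's extension theorem places $X$ in a $C^1$ graph over $(u,z_2,z_3)$ with the required tangent spaces.

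For (B), the stable leaves are the fibers of constant $u$, and $H_y$ is a translation. Fix a degree. Let $I_y$ be the space of polynomials on the fiber, of at most that degree, that vanish on $X$ near $y=(u,z)$. We must show that $I_y=0$ almost everywhere.

After centering at $y$, these spaces form an invariant measurable subbundle for the constant cocycle $p\mapsto p\circ a^\Theta$. By Oseledets' theorem, $I_y$ is spanned by eigenvectors of this map. It is therefore invariant under the operator $\Theta(\tilde z-z)\cdot\nabla_{\tilde z}$.

The dimension of $I_y$ is almost everywhere constant, and $I_y\subset I_{y'}$ for $y'=(u,z')$ near $y$. Thus $I_y=I_{y'}$ for almost all such $y'$. Taking differences and commutators of the corresponding operators, we see that $I_y$ is invariant under differentiation along $\Theta^i(z'-z)$ for all $i\ge1$.

These vectors span the fiber. Every neighborhood of $y$ contains a translate of $a^{s\Theta}$ times a whole fiber of $X$, for some $s$. Such a fiber has three noncollinear points in its $(z_2,z_3)$ projection, and none of its other coordinates is constant. Its differences therefore lie in no proper $\Theta$-invariant subspace. So $I_y$ is closed under all derivatives. It contains no nonzero constant, and hence is zero.

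Given $D\ge4$ and any number in $(1,2)$, take $m=D+1$ and let $\theta_m$ be that number. Then $\alpha=\theta_m$, and all four theorems apply; $P$ has dimension $d$ by Lemma 4a below. As $a\to0$ and $\theta_m\to1$, the exponent $\alpha/d$ of the optimal neural gas tends to 1, while $\beta$ tends to 2.

## IV. Shape of the Attractor Within a Cell

Put $K=D+1$. The multiples of $\theta_1=1$ show that $\alpha\le K$. Fix a small $\varepsilon>0$, from a sequence tending to zero. For a length $\rho\to0$, let

$$t=\lfloor(1-\varepsilon)\kappa^{-1}\log(1/\rho)\rfloor .$$

We say that $y$ *follows* $x$ if $\operatorname{dist}(y_{-s},x_{-s})\le\rho^{\varepsilon/2}$ for $0\le s\le t$.

In exponents, $C$ denotes constants depending only on $D$ and the spectrum. Finite factors that depend measurably on a $\mu$-distributed point are w.h.p. below $\rho^{-\varepsilon}$, and we absorb them without comment. Taylor polynomials on $M$ refer to normal coordinates. The norm of a polynomial is its largest coefficient in absolute value.

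### A. Adapted Coordinates

We apply the multiplicative ergodic theorem to jets, as is done in the theory of normal forms [14].

*Lemma 1:* There is an integer $L\ge K$ such that almost every $x$ is the center of smooth coordinates $\zeta_1,\dots,\zeta_m$, measurable in $x$ and independent of $\varphi$ and $\rho$, with these properties.

a) $d\zeta_j(x)$ vanishes on the Oseledets spaces whose exponent is not $\chi_j$.

b) The degree-$L$ Taylor polynomial $\zeta_{j,s}$ of $\zeta_j\circ f^s$ at $x_{-s}$ has norm $e^{\chi_js+o(s)}$.

c) If $\rho$ is small and $y$ follows $x$, then $|\zeta_j(y)-\zeta_{j,t}(y_{-t})|\le\rho^{\theta_m+2}$.

*Proof:* Composition with $f$ is a continuous invertible linear cocycle, over $f^{-1}$, on the $L$-jets that vanish at their base point. Taking the differential is a bounded equivariant surjection onto the cotangent cocycle. By comparing forward and backward growth, it maps each Oseledets space into the one with the same exponent, and hence onto it. Lift a cotangent basis satisfying a) to these spaces, and let $\zeta_j$ be the corresponding polynomials. This gives b).

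Taylor's formula for one step of $f$ gives

$$|\zeta_{j,s}(y_{-s})-\zeta_{j,s+1}(y_{-s-1})|\le C_L\|\zeta_{j,s}\|\rho^{\varepsilon(L+1)/2}.$$

For small $\rho$, the sum over $s<t$ is at most $\rho^{\varepsilon(L+1)/2-\chi_1/\kappa-1}$. A large $L$ gives c). ∎

Consequently, if $y$ and $y'$ both follow $x$, then

$$|\zeta_j(y)-\zeta_j(y')|\le\rho^{\chi_j/\chi_n-C\varepsilon}\operatorname{dist}(y_{-t},y'_{-t})+2\rho^{\theta_m+2}.\tag{7}$$

We call $Z_j=\zeta_j/\rho^{\theta_j}$ the *box coordinates* at $x$. The monomial $\zeta^a$ has *weight* $a\cdot\theta$.

### B. What an Affine Map Can Cancel

The delay coordinates act like the random test vectors used to find the dominant range of a matrix [15]. For an affine function $\ell$ on $\mathbb R^D$, write

$$\psi_\ell=\varphi\circ f-\ell\circ\Phi=\sum_{|a|\le K}c_a(\ell)\zeta^a+O\big((1+\|\ell\|)|\zeta|^{K+1}\big).\tag{8}$$

Choose distinct multi-indices $a^0=0,a^1,\dots,a^{D+1}$ with weights $\alpha_0,\dots,\alpha_{D+1}$. All have degree at most $K$.

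*Lemma 2:* For almost every $\varphi$ and almost every $x$, there is an affine $\ell_x$ with $c_{a^i}(\ell_x)=0$ for $0\le i\le D$. Moreover, for some $c(x)>0$ and all $\ell$,

$$\max_{0\le i\le D+1}|c_{a^i}(\ell)|\ge c(x)(1+\|\ell\|).\tag{9}$$

*Proof:* Almost every $x$ is nonperiodic. By Hermite interpolation, the $K$-jets of $\varphi$ at $x_1,x,\dots,x_{-D+1}$ can be prescribed freely through $p$. The same is then true of the $K$-jets at $x$ of $\varphi,\dots,\varphi\circ f^{-D+1},\varphi\circ f$.

Put the constant function 1 in front of this list, and form the matrix of coefficients at $a^0,\dots,a^{D+1}$. Its determinant and its leading minor of size $D+1$ are nonzero polynomials in $p$. By Fubini's theorem, for almost every $p$, both are nonzero at almost every $x$. The minor gives $\ell_x$, and the determinant gives (9). ∎

### C. The Lower Bound

The next lemma says that the data fill the box, as far as polynomials can detect. It is proved in Appendix I.

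*Lemma 3:* Assume (A) and (B), and let $\varepsilon$ be small. For each $\rho$ there is a random pair $(x,y)$, each point having law $\mu$, such that $\operatorname{dist}(x,y)\le C_0\rho$ w.h.p. for a constant $C_0$. For any polynomials $R=R_{x,\rho}$ of degree at most $K$ that are measurable in $x$,

$$|R(Z(y))|\ge\rho^{C\varepsilon}\|R\|\quad\text{w.h.p.}\tag{10}$$

*Proof of Theorem 1:* Take $\rho$ to be a small fixed multiple of $r$, so that $|\Phi y-\Phi x|<r$ w.h.p. Let $\ell$ be the output map of a cell meeting $B(\Phi x,r)$, selected measurably from $x$.

Written in box coordinates, the sum in (8) is a polynomial $R$. By (9),

$$\|R\|\ge c(x)(1+\|\ell\|)\rho^\alpha.$$

Since $K+1\ge\alpha+1$, the remainder in (8) is negligible against the bound (10). Hence $|\psi_\ell(y)|\ge\rho^{\alpha+C\varepsilon}$ w.h.p.

The number of cells meeting the ball is bounded in probability, so w.h.p. this inequality holds for all of them. One of them contains $\Phi y$. As $y$ has law $\mu$ and $\varepsilon$ is arbitrarily small, the theorem follows. ∎

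### D. The Upper Bound

The following consequences of (C) are proved in Appendix II. Here $\Delta$ denotes the difference between the values at two points.

*Lemma 4:* Assume (C) and $D>n$. For almost every $\varphi$, the following hold.

a) For almost every $x$, the derivative $D\Phi(x)$ is injective on $T_xS$, and $\operatorname{dist}(x,y)\le C(x)|\Phi x-\Phi y|$ for all $y\in X$.

b) For almost every $x$, any fixed $A$, and small $\rho$, all points of $X\cap B(x,A\rho)$ follow $x$.

c) Suppose that $\chi_{k+1}=\chi_n$, and put $J=\{k+1,\dots,n\}$. Then w.h.p. in $x$, all pairs of points in $X\cap B(x,\rho)$ satisfy

$$|\Delta\zeta_j|\le\rho^{\theta_j-1-C\varepsilon}\big(|\Delta\zeta_J|+\rho^2\big),\qquad j>n.\tag{11}$$

*Proof of Theorem 2:* Take $\rho=r^{1-\varepsilon}$. Lemma 4b and (7) give $|\zeta_j|\le\rho^{\theta_j-C\varepsilon}$ on $X\cap B(x,\rho)$ for $j>n$. For $j\le n$ this bound is trivial. All monomials of weight below $\alpha$ are absent from $\psi_{\ell_x}$, so w.h.p.

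$$|\psi_{\ell_x}|\le\rho^{\alpha-C\varepsilon}\quad\text{on }X\cap B(x,\rho).\tag{12}$$

Call $x$ good if (12) holds, $d_0(\Phi x)\le r$, and the constant of Lemma 4a satisfies $2C(x)r<\rho$. Then $x$ is good w.h.p. In each cell containing a good point $x$, use one such $\ell_x$. Every $y$ in that cell with $d_0(\Phi y)\le r$ lies in $B(x,\rho)$. This proves the first claim.

If $d_0\le r$ on all the data, then (12) holds for all data in such a cell. The least-squares map has a root mean square error no larger than that bound. Markov's inequality gives the second claim. ∎

## V. On the Cells of an Optimal Neural Gas

The cell boundaries of an optimal quantizer carry no mass [16]. We need a quantitative version, which holds for every compactly supported $P$.

*Lemma 5:* If $w$ minimizes (1) and $N\ge2$, then for all $r,\delta>0$,

$$P\{d_0\ge r,\ d_1-d_0\le\delta/4\}\le C(D,\lambda)\,\delta/r.\tag{13}$$

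*Proof:* Replace $w_i$ by $w_i+\delta\sigma_i$, with independent uniform unit vectors $\sigma_i$. If every data point keeps its old ranking, the expected cost rises by $\delta^2\sum_jh_\lambda(j)\le\delta^2/(1-h_\lambda(1))$.

The true ranking costs no more than any other ranking. Exchanging the first two vectors $w_{i_0},w_{i_1}$ whenever this is profitable saves $1-h_\lambda(1)$ times

$$\big[d_0^2-d_1^2-2\delta(v-w_{i_0})\cdot\sigma_{i_0}+2\delta(v-w_{i_1})\cdot\sigma_{i_1}\big]_+ .$$

On the event in (13), we have $d_1^2-d_0^2\le\delta d_1/2$. With a positive probability depending only on $D$, the first scalar product is nonpositive and the second is at least $d_1/2$. The bracket is then at least $\delta r/2$. By minimality, the expected saving cannot exceed the expected rise. This gives (13). ∎

*Proof of Theorem 3:* Choose $0<d'<d''<d$ and put $r=N^{-1/d'}$. The points $v$ with $P(B(v,2r))\le r^{d''}$ have probability tending to one. Those among them that lie within $r$ of a reference vector have total mass at most $Nr^{d''}\to0$. Hence $d_0\ge r$ w.h.p.

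Apply Lemma 5 with $\delta=r^{1+\varepsilon}$. Then w.h.p. $d_1-d_0>\delta/4$, and the ball $B(v,\delta/8)$ lies in a single cell. Theorem 1 at scale $\delta/8$ gives the lower bound, on letting $d'\to d$ and $\varepsilon\to0$.

For the upper bound, cover $\Phi(X)$ by at most $N/\lceil\log^2N\rceil$ balls of radius $N^{-1/d+o(1)}$. Put at least $\lceil\log^2N\rceil$ reference vectors at each center. The exponential decay of $h_\lambda$ makes the cost at most $N^{-2/d+o(1)}$. The minimizer therefore has $\int d_0^2\,dP\le N^{-2/d+o(1)}$. Markov's inequality and Theorem 2 complete the proof. ∎

## VI. Prediction with Flat Cells

When $\alpha<2$, the leading error comes from strongly contracted coordinates, which are almost constant along unstable leaves. We therefore cut each round cell into thin tubes along these leaves.

*Proof of Theorem 4:* Since $D>n$ and $\alpha<2$, we have $\alpha=\theta_{D+1}>1$. On $B(x,\rho)$,

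$$\psi_{\ell_x}=\sum_{j:\ \theta_j\ge\alpha}b_j\zeta_j+O(\rho^2)\tag{14}$$

for some coefficients $b_j$. Put $\omega=\rho^{3-\alpha}$, so that $\rho^2\ll\omega\ll\rho$. By Lemma 4a, $\mu$ has dimension $d$.

For small $\rho$, we can choose a set $G\subset X$ of measure as close to one as we wish, on which (14), Lemmas 1, 2, and 4, and the bound in (A) hold with uniform constants.

We can also require the following of each $y\in G$. Within distance $O(\rho)$ of $y$, the set $\xi^0(y)\cap X$ contains at least $c(\rho/\omega)^k$ points that are $\omega$-separated and whose $\omega/2$-balls have mass at least $\omega^{d+\varepsilon}$. To arrange this, first make the bound on ball masses uniform on a large set by Egorov's theorem. Then apply Lebesgue's density theorem to that set within the discs of (A).

*1) Reference vectors.* Let $\rho'$ be a small fixed multiple of $\rho$. Take a maximal $\rho'$-separated subset of $G$ as centers. At a center $x$, let $\pi$ be the orthogonal projection with kernel $D\Phi(E^+(x))$. Choose a unit vector $\nu$ normal to $D\Phi(T_xS)$, which is possible because $D>n$. Put

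$$\bar w=\Phi x+\rho'\nu,\qquad U(y)=\pi(\Phi y-\bar w).$$

On $X\cap B(x,\rho)$ we have $|U|=O(\rho)$ and $\nu\cdot U=-\rho'+o(\rho)$.

Among the directions $U(y)/|U(y)|$ with $y\in G\cap B(x,\rho)$, select a maximal $(\omega/\rho)$-separated set. For each selected direction $\sigma$, place a reference vector at $\bar w+\rho'\sigma$. Its output map is $\ell_x$, shifted by a constant so that it is exact at the point that defined $\sigma$.

*2) Error.* For $y\in G$, some reference vector lies within $O(\rho')$ of $\Phi y$. The winner therefore belongs to a center $x$ with $|\Phi y-\Phi x|=O(\rho')$. By Lemma 4a, $y\in B(x,\rho)$ if $\rho'/\rho$ is small enough. Among the reference vectors of that center, the winner maximizes $\sigma\cdot U(y)$. So the direction of $U(y)$ is within $\omega/\rho$ of $\sigma$.

Compare $y$ with the point that defined $\sigma$. We obtain $\Delta U=\tau U(y)+O(\omega)$ for some real $\tau$. Taylor's formula and (11) also give

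$$\Delta U=\sum_{j\in J}\pi D\Phi(\partial/\partial\zeta_j)\,\Delta\zeta_j+o(|\Delta\zeta_J|)+O(\rho^2).$$

The vectors in this sum are independent and orthogonal to $\nu$. Comparing $\nu$-components gives $|\tau|\rho\le O(\omega)+o(|\Delta\zeta_J|)$. Comparing the full vectors then gives $|\Delta\zeta_J|=O(\omega)$. By (11) and (14),

$$|e(y)|\le\rho^{\alpha-1-C\varepsilon}\omega+O(\rho^2)=O(\rho^{2-C\varepsilon}).$$

*3) Number of units.* Let $y$ define a selected direction at $x$. On the part of $\xi^0(y)\cap X$ within $O(\rho)$ of $y$, condition (A) and (7) show that each $\zeta_j$ with $j>k$ varies by at most $\rho^{2-C\varepsilon}\le\omega$. Thus $U$ varies there by $O(\omega)$. For a suitable constant $A$, the tube

$$\{y'\in B(x,A\rho):|U(y')-U(y)|\le A\omega\}$$

consequently has mass at least $c(\rho/\omega)^k\omega^{d+\varepsilon}$.

These tubes overlap boundedly, because the centers are $\rho'$-separated and the selected values of $U$ at one center are separated by a multiple of $\omega$. The number of units is therefore

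$$O(\rho^{-k}\omega^{k-d-\varepsilon})\le\rho^{-d-(2-\alpha)(d-k)-C\varepsilon}.$$

Choose $\rho$ so that the right side equals $N$. Letting $\varepsilon\to0$ and $\mu(G)\to1$ sufficiently slowly gives (5). ∎

## VII. Discussion

Under (A)–(C) with $D>n$, the order of a local linear network on evenly spaced cells is the number (4). It can depend on Lyapunov exponents that play no part in the dimension of the attractor. In the model problem these exponents can be varied with $d$ fixed, until the linear output maps are hardly better than constants.

For the design of [1], Theorem 3 gives the dependence on network size. Theorem 4 shows that minimal distortion can be the wrong objective for prediction. Minimizing (1) forces round cells, while on the model problem flat cells can nearly double the exponent.

The results have the following limits.

1. We verified (B) and (C) only for the systems of Section III, and we do not claim that they are generic. The Mackey–Glass equation used in [1] has an infinite-dimensional state space and is not covered.
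2. The lower bounds also apply to the root mean square one-step error. The upper bounds disregard a vanishing fraction of the inputs and assume that $\mu$ is available for training.
3. Theorem 3 concerns global minimizers of (1), not the result of a finite training run.
4. We do not know whether $\beta$ is the best exponent over all codebooks.

## Appendix I

We prove Lemma 3. The point $y$ is obtained from $x$ by resampling along one foliation after another, beginning with the most strongly contracted.

*1) A stronger form of (B).* Fix $g$ and a degree bound, and put

$$\Psi(y,\delta)=\sup_{\|p\|=1}\mu_y^g\{|p\circ H_y|\le\delta\}.$$

By compactness of the unit sphere of polynomials, $\Psi(y,\delta)\to\Psi(y,0)$ as $\delta\to0$, and the supremum at $\delta=0$ is attained. Thus (B) gives $\Psi(y,0)<1$, for every degree bound.

Suppose that the zero set of a nonzero polynomial had positive mass in a typical atom. By martingale convergence, at almost every point $y'$ of that set, its proportion in the atom of $f^s\xi^g$ would tend to one. But its pullback is a zero set of bounded degree in the chart at $y'_{-s}$. The proportion is therefore at most $\Psi(y'_{-s},0)$, for a degree bound independent of $s$. By recurrence, this quantity does not tend to one. Hence

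$$\Psi(y,\delta)\to0\quad\text{as }\delta\to0,\text{ for almost every }y.\tag{15}$$

*2) The chain.* Let $t_g=\lceil(1+\varepsilon)\kappa_g^{-1}\log(1/\rho)\rceil$. Start with $y^{q+1}=x$. For $g=q,\dots,1$, draw $y^g$ from the conditional measure on the atom of $f^{t_g}\xi^g$ that contains $y^{g+1}$. Finally, refine $\xi^0$ by a grid of ambient cubes of side $\rho$, and draw $y=y^0$ from the atom containing $y^1$. Every point of the chain has law $\mu$.

Set $\kappa_0=0$. Distances in an atom of $\xi^g$, $g\ge1$, contract at rate at least $\kappa_g$, up to subexponential factors. Together with (A), this gives w.h.p.

$$\operatorname{dist}(y^g_{-s},y^{g+1}_{-s})\le\rho^{1-\varepsilon/4}e^{\kappa_gs},\qquad 0\le s\le t,\quad 0\le g\le q.\tag{16}$$

At $s=0$, the last move has length $O(\rho)$ and the others are w.h.p. $o(\rho)$, also when measured along their leaves. So all points of the chain lie within $C_0\rho$ of $x$, and by (16) they follow $x$.

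Divide the indices into groups

$$I_0=\{j:\chi_j\ge0\},\qquad I_g=\{j:\chi_j=-\kappa_g\}\ \ (0<g<q),\qquad I_q=\{j:\chi_j\le\chi_n\}.$$

For $\chi_j<0$, (7) and (16) give

$$|Z_j(y^g)-Z_j(y^{g+1})|\le\rho^{\min\{1,\chi_j/\chi_n\}-\kappa_g/\kappa-C\varepsilon}.\tag{17}$$

This has two consequences. First, $|Z_j|\le\rho^{-C\varepsilon}$ along the chain, by (17) for $j\in I_q$ and trivially for the other $j$. Second, move $g$ changes the coordinates in $I_{g+1},\dots,I_q$ by at most $\rho^\gamma$, where $\gamma>0$ does not depend on the small number $\varepsilon$.

*3) The effect of one move.* Let $Q$ be a polynomial in $Z_{I_g}$ of norm one and degree at most $K$, determined by the points drawn before $y^g$. We claim that

$$|Q(Z_{I_g}(y^g))|\ge\rho^{C\varepsilon}\quad\text{w.h.p.}\tag{18}$$

We will use that, by Lusin's theorem, the Oseledets spaces at the points of the chain approach those at $x$ in probability.

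Suppose first that $g\ge1$. Put $o=f^{-t_g}y^{g+1}$, which has law $\mu$, and let

$$F=Z_{I_g}\circ f^{t_g}\circ H_o^{-1}.$$

Then w.h.p. the $K$-jet of $F$ at zero has norm at most $\rho^{-C\varepsilon}$, and $DF(0)$ has a right inverse with the same bound. There are two cases.

- For $g=q$, we have $y^{g+1}=x$, and Lemma 1b bounds the jet. By Lemma 1a, $DF(0)$ is block diagonal in the Oseledets splitting. The blocks have singular values $\rho^{\varepsilon\theta_j}$, up to subpolynomial factors.
- For $g<q$, we have $Z_{I_g}=\zeta_{I_g}/\rho$. Derivatives of $f^s\circ H_o^{-1}$ at zero, of every fixed positive order, decay at rate at least $\kappa_g$. This follows by induction on the order, since the chain rule forces each higher derivative only through products of at least two lower ones, with subexponential coefficients. For the right inverse, restrict to the Oseledets space of exponent $-\kappa_g$. There $Df^{t_g}$ has singular values $\rho^{1+\varepsilon}$, up to subpolynomial factors. On its image, $d\zeta_{I_g}$ has an inverse that is bounded in probability.

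Restrict $F$ to the range of the right inverse and invert its jet. This shows that the $K$-jet of $Q\circ F$ has norm at least $\rho^{C\varepsilon}$.

Let $\tilde Q$ be the Taylor polynomial at zero of $Q\circ Z_{I_g}\circ H_{y^{g+1}}^{-1}$, of degree $K'=\lceil K\theta_m\rceil$. At $y^g$, the remainder is w.h.p. at most $\rho^{K'+1-K\theta_m-\varepsilon}\le\rho^{1-\varepsilon}$. The function

$$p=\tilde Q\circ H_{y^{g+1}}\circ f^{t_g}\circ H_o^{-1}$$

is a polynomial of bounded degree with the same $K$-jet as $Q\circ F$. Hence $\|p\|\ge\rho^{C\varepsilon}$.

Given the earlier points, $f^{-t_g}y^g$ has law $\mu_o^g$. The probability that $|p\circ H_o|\le\rho^\varepsilon\|p\|$ at this point is thus at most $\int\Psi(\cdot,\rho^\varepsilon)\,d\mu$, apart from the events already discarded. This tends to zero by (15), which proves (18) for $g\ge1$.

Now let $g=0$. Outside an event whose probability is small when $A$ is large and $\rho$ is small, all of the following hold.

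- The disc of $y^1$ meets at most $A\rho^{-k}$ cubes, and the cube of $y^1$ has conditional mass at least $A^{-2}\rho^k$.
- The conditional density on the disc is at most $A$ at $y^0$.
- The map $\zeta_{I_0}$ is $A$-bi-Lipschitz on the part of the disc in that cube, and $|Z_{I_0}|\le A$ there.

The last item holds because the tangent spaces there approach $E^+(x)$, on which $d\zeta_{I_0}(x)$ is invertible. Restricted to these events, the conditional law of $Z_{I_0}(y^0)$ has bounded density on a bounded set. In a bounded set, the volume of $\{|Q|\le\rho^\varepsilon\}$ tends to zero uniformly in $Q$. Letting $A\to\infty$ proves (18) for $g=0$.

*4) Induction.* Normalize $\|R\|=1$ and set $R_{q+1}=R$. Obtain $R_g$ from $R_{g+1}$ by substituting the values $Z_{I_g}(y^g)$.

View $R_{g+1}$ as a polynomial in the groups below $g$. One of its coefficients is a polynomial in $Z_{I_g}$ of norm $\|R_{g+1}\|$. Applying (18) to that coefficient gives $\|R_g\|\ge\rho^{C\varepsilon}\|R_{g+1}\|$ w.h.p.

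After $q+1$ steps, $R_0$ is a number with $|R_0|\ge\rho^{C\varepsilon}$. By the two consequences of (17), it differs from $R(Z(y))$ by at most $\rho^{\gamma-C\varepsilon}$. This difference is negligible for small $\varepsilon$, and (10) follows. ∎

## Appendix II

We prove Lemma 4. Part a) is a simple case of the probabilistic embedding results discussed in [5], [6].

*Part a).* Fix a nonperiodic $x$, and let $y\ne x$. The $D$ functionals $p\mapsto p(x_{-i})-p(y_{-i})$, $0\le i<D$, are independent. This is clear from interpolation if $y$ is not on the orbit of $x$. If $y=x_j$, it follows because multiplication by $1-T^j$ is injective on Laurent polynomials in $T$.

Consider the pairs $(y,p)$ with $y\in S\setminus\{x\}$ near $X$ and $\Phi y=\Phi x$. They form a $C^1$ manifold of codimension $D>n$, so their projection to the space of polynomials is null.

The differentials of the $D$ components of $\Phi$ at $x$ can also be prescribed freely. Hence $D\Phi(x)$ is injective on $T_xS$ for almost every $p$. This gives the inequality for $y$ near $x$, and compactness gives it on the rest of $X$. Fubini's theorem completes the proof.

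*Part b).* Given $\delta>0$, choose an integer $l$ with

$$\frac1l\int\log\|Df^{-l}|_{T_xS}\|\,d\mu<\kappa+\delta.$$

Since $S$ is $C^1$ and $X$ is compact, all sufficiently close $x,y\in X$ satisfy

$$\operatorname{dist}(x_{-l},y_{-l})\le e^{\delta l}\|Df^{-l}|_{T_xS}\|\operatorname{dist}(x,y).$$

Along a typical backward orbit, the averages of the integrand over the $l$ residue classes of times all converge. At least one limit does not exceed the integral. Iterating along that class gives

$$\operatorname{dist}(x_{-s},y_{-s})\le C(x)e^{(\kappa+3\delta)s}\operatorname{dist}(x,y)$$

as long as the right side is small. If $\delta$ is small in terms of $\varepsilon$ and $\operatorname{dist}(x,y)\le A\rho$, the right side stays below $\rho^{\varepsilon/2}$ for $s\le t$.

*Part c).* Let $\sigma$ be the difference of the two points at time $-t$, in normal coordinates at $x_{-t}$. By b), it makes an angle $o(1)$ with $T_{x_{-t}}S$. The Oseledets projections at $x_{-t}$ are bounded in probability. So w.h.p. $\sigma$ has an Oseledets component, with exponent at least $\chi_n$, of length at least $|\sigma|/(2n)$.

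By Lemma 1a, for some $j\le n$, the linear part of $\zeta_{j,t}$ has size at least $e^{\chi_jt-o(t)}|\sigma|$ on $\sigma$. By Lemma 1b, the nonlinear terms contribute at most $e^{\chi_jt+o(t)}\rho^{\varepsilon/2}|\sigma|$ to the difference of the two values. Lemma 1c now gives

$$|\sigma|\le e^{-\chi_jt+o(t)}\big(|\Delta\zeta_j|+2\rho^{\theta_m+2}\big).$$

If $j\le k$, then $\chi_j\ge0$ and $|\Delta\zeta_j|=O(\rho)$. Otherwise $j\in J$ and $e^{-\chi_jt}\le\rho^{-1}$. In both cases

$$|\sigma|\le\rho^{-1-\varepsilon}\big(|\Delta\zeta_J|+\rho^2\big).$$

Inserting this in (7) proves (11). ∎
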